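# Truncated polynomial Krylov subspace methods for Sylvester equations: a sharp field-of-values criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The full Arnoldi method for $AX+XB=C_1C_2^\top$ is well posed and convergent when the fields of values of $A$ and $-B$ are disjoint. We determine what replaces this condition when each basis vector is orthogonalized against only its $k$ predecessors. To a convex set $\Omega$ we attach an explicit number $\alpha_{\rm tr}(\Omega)$, which lies to the right of $\Omega$. If the numbers attached to enclosures of the two fields of values have negative sum, the truncated method converges geometrically for all large $k$. If the sum is positive, then for every large $k$ there are data whose reduced equations have no solution from some step on.

In particular, failure occurs arbitrarily close to symmetric negative definite matrices once the condition number exceeds $(5\pi+3\sqrt3)/(3\sqrt3-\pi)\approx10.17$. There is also a class of matrices on which $k=1$ always converges, whereas every sufficiently long window can fail.

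## 1. Introduction

Krylov bases that are only locally orthogonal have regained attention because they are cheap to build and need not be stored. Palitta, Schweitzer and Simoncini [7] brought them to the Sylvester equation

$$AX+XB=C_1C_2^\top, \tag{1.1}$$

where $A,B$ are real square matrices and $C_1,C_2$ have $r$ columns. Next to a sketched method, they introduced a plain truncated method, in which each new block is orthogonalized against the previous $k$ blocks only. In their experiments this method did not reach the tolerance for $k=10$, and in one test it was slower for $k=60$ than for $k=40$. They gave no condition on $A$ and $B$ under which it converges.

For the full Arnoldi method, disjoint fields of values of $A$ and $-B$ give both solvability of the reduced equations and error bounds [1, 9, 10]. One might expect the same condition to suffice once $k$ is large enough. Our goal is to find the condition that is actually required.

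For a compact convex set $\Omega$, symmetric about the real axis, define the *truncation abscissa*

$$\alpha_{\rm tr}(\Omega)=\inf_{0<t<1}\ \frac1{2\pi}\int_{-\pi}^{\pi}\ \max_{\zeta\in\Omega}\ \Re\,\frac{\zeta}{te^{i\theta}(1-te^{i\theta})}\,d\theta . \tag{1.2}$$

Let $\Omega_A,\Omega_B$ be such sets, with nonempty interior, in the open left half-plane. We show that for large $k$ the truncated method converges on all problems with $W(A)\subset\Omega_A$ and $W(B)\subset\Omega_B$ if

$$\alpha_{\rm tr}(\Omega_A)+\alpha_{\rm tr}(\Omega_B)<0, \tag{1.3}$$

and that it fails on some of them if the sum is positive. Thus the gap between the truncated and the full method does not close as $k\to\infty$.

Incomplete orthogonalization goes back to Saad [8]. Its analyses for linear systems by Jia [6] and by Simoncini and Szyld [11] compare it with the full method through the conditioning of the computed basis, or through angles between basis vectors. Jia also shows that it may fail for general nonsymmetric matrices. The comparison in [7, Section 3.1] is of the same kind. Constructions with prescribed Ritz values, such as [4], do not prescribe the field of values, and recent work on sketching [5, 13] concerns modified projected matrices. We know of no earlier sharp a priori criterion for the truncated recurrence, even for linear systems.

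Three classical ideas enter the proofs: exponential diagonal scaling [3], the Fourier bound for Toeplitz Schur multipliers [2], and the rotation step of Stewart's Jacobi-like algorithm for the Schur form [12].

Section 2 recalls the method and lists properties of (1.2). Section 3 proves convergence, and Section 4 proves that the criterion is sharp. Examples follow in Section 5 and conclusions in Section 6. Appendix A contains an auxiliary construction.

Arithmetic is exact throughout. We write $W(M)$ for the field of values of $M$, $\|\cdot\|$ for the Euclidean and spectral norms, $\alpha(\Omega)=\max_{\zeta\in\Omega}\Re\zeta$, and $\alpha(M)=\alpha(W(M))$. A *compression* of $T$ is a matrix $E^\top TE$ with $E$ real and $E^\top E=I$. The matrix $\operatorname{Hess}(M)$ is obtained from $M$ by deleting all entries below the first subdiagonal. A set is *admissible* if it is nonempty, compact, convex and symmetric about the real axis.

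## 2. Background material

### 2.1. The truncated block Arnoldi relation

Starting from a QR factorization $C_1=U_1\beta_1$, the recurrence with window $k\ge1$ computes QR factorizations

$$U_{j+1}h_{j+1,j}=AU_j-\sum_{i=\max(1,j-k+1)}^{j}U_ih_{ij},\qquad h_{ij}=U_i^\top AU_j .$$

We consider it as long as the blocks $h_{j+1,j}$ are nonsingular. Any $k+1$ consecutive blocks $U_j$ then have jointly orthonormal columns, and $H_d=(h_{ij})_{i,j\le d}$ satisfies

$$h_{ij}=U_i^\top AU_j\ \text{ if } -1\le j-i\le k-1,\qquad h_{ij}=0\ \text{ otherwise.} \tag{2.1}$$

Replacing $A$ by $\mu I+\xi A$, with $\mu\in\mathbb R$ and $\xi>0$, leaves the basis unchanged and replaces $H_d$ by $\mu I+\xi H_d$.

Let $V_j$, $G_d=(g_{ij})$ and $\beta_2$ be the corresponding quantities for $B^\top$ and $C_2$. Put $\mathbf U_d=[U_1,\dots,U_d]$ and $\mathbf V_d=[V_1,\dots,V_d]$, and let $E_j$ be the $j$th block column of the identity. The truncated method of [7] takes $X_d=\mathbf U_dY\mathbf V_d^\top$, where

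$$H_dY+YG_d^\top=E_1\beta_1\beta_2^\top E_1^\top . \tag{2.2}$$

Its residual is

$$R_d=U_{d+1}h_{d+1,d}E_d^\top Y\mathbf V_d^\top+\mathbf U_dYE_dg_{d+1,d}^\top V_{d+1}^\top . \tag{2.3}$$

**Lemma 2.1.** *Let $r=1$. If $H_d$ has a real eigenvalue $\lambda$ and $G_d$ has the eigenvalue $-\lambda$, then (2.2) has no solution.*

*Proof.* Let $x,y$ be corresponding left eigenvectors. Their first entries are nonzero, since both matrices are unreduced upper Hessenberg. Multiplying (2.2) by $x^\top$ and $y$ gives $0=x_1y_1\beta_1\beta_2$, a contradiction. ∎

### 2.2. The truncation abscissa

For $0<t<1$ let

$$\varphi_t(\theta)=\sum_{\nu\ge-1}t^\nu e^{i\nu\theta},\qquad \alpha_t(\Omega)=\frac1{2\pi}\int_{-\pi}^\pi\max_{\zeta\in\Omega}\Re(\varphi_t(\theta)\zeta)\,d\theta ,$$

so that $\alpha_{\rm tr}=\inf_t\alpha_t$. The abscissa is monotone in $\Omega$. Since $\varphi_t$ has mean one, $\alpha_{\rm tr}(\mu+\xi\Omega)=\mu+\xi\,\alpha_{\rm tr}(\Omega)$ for $\mu\in\mathbb R$ and $\xi>0$.

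**Proposition 2.2.** *We have*

$$\alpha_{\rm tr}([-1,1])=\frac23+\frac{\sqrt3}{\pi}\approx1.218,\qquad \alpha_{\rm tr}(\{|\zeta|\le1\})=\rho_*:=\min_{0<t<1}\frac{2K(t)}{\pi t}\approx1.579,$$

*where $K$ is the complete elliptic integral of the first kind with modulus $t$. Moreover, $\alpha_{\rm tr}(\Omega)>\alpha(\Omega)$ for every admissible $\Omega$ with nonempty interior.*

*Proof.* For the disc, $\alpha_t$ is the mean of $|\varphi_t|$. Parseval's identity for $(1-te^{i\theta})^{-1/2}$ gives the value $2K(t)/(\pi t)$.

For the interval, $\alpha_t$ is the mean of $|\Re\varphi_t|$, and

$$\Re\varphi_t=\frac{\cos\theta}{t}+\frac12+\frac{1-t^2}{2|1-te^{i\theta}|^2}.$$

The last term is positive with mean $1/2$, and $|\cos\theta+1/2|$ has mean $1/6+\sqrt3/\pi$. Letting $t\to1$ gives the upper bound.

On the arc where $\cos\theta\le-1/2$, the last term is at most $(1-t^2)/(2(1+t+t^2))\le(1-t)/(2t)$. Hence $\Re\varphi_t\le\cos\theta+1/2$ there, and

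$$\alpha_t\ge1-\frac1\pi\int_{2\pi/3}^{4\pi/3}\Big(\cos\theta+\frac12\Big)d\theta=\frac23+\frac{\sqrt3}\pi .$$

The final claim follows because $\Omega$ contains a nondegenerate real interval ending at $\alpha(\Omega)$. ∎

## 3. Convergence of truncated Krylov methods for matrix equations

The field of values of $H_d$ need not lie in that of $A$. We control it after a diagonal scaling. Let $D_t=\operatorname{diag}(1,t^{-1},\dots,t^{1-d})\otimes I_r$, so that $D_tH_dD_t^{-1}$ has blocks $t^{j-i}h_{ij}$.

**Proposition 3.1.** *Let $W(A)\subset\Omega$, with $\Omega$ admissible, and let $R=\max_{\zeta\in\Omega}|\zeta|$. For all $k,d,r$ and $0<t<1$,*

$$\alpha(D_tH_dD_t^{-1})\le\alpha_t(\Omega)+\frac Rk\Big(\frac1t+\frac{t(1+t)}{(1-t)^3}\Big). \tag{3.1}$$

*Moreover, for every real $\mu$,*

$$\alpha(D_tH_dD_t^{-1})\le\mu+\|A-\mu I\|\Big(\sum_{\nu=-1}^{k-1}t^{2\nu}\Big)^{1/2}. \tag{3.2}$$

*Proof.* Let $x$ be a complex unit vector with blocks $x_1,\dots,x_d$. For $p\in\mathbb Z$ put

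$$v_{p,\theta}=\sum_{p\le j\le p+k}e^{-ij\theta}U_jx_j,\qquad \varphi_{t,k}(\theta)=\sum_{\nu=-1}^{k-1}\frac{k+1}{k+1-|\nu|}\,t^\nu e^{i\nu\theta},$$

omitting terms with $j\notin[1,d]$. By local orthonormality, $\|v_{p,\theta}\|$ does not depend on $\theta$, and $\sum_p\|v_{p,\theta}\|^2=k+1$.

Two indices at distance $|\nu|\le k$ lie together in exactly $k+1-|\nu|$ of the intervals $[p,p+k]$. Therefore (2.1) gives

$$x^*D_tH_dD_t^{-1}x=\frac1{k+1}\sum_p\frac1{2\pi}\int_{-\pi}^\pi\varphi_{t,k}(\theta)\,v_{p,\theta}^*Av_{p,\theta}\,d\theta .$$

The real part is at most the mean of $\max_{\zeta\in\Omega}\Re(\varphi_{t,k}\zeta)$. Since $\nu/(k+1-\nu)\le\nu^2/k$ for $1\le\nu\le k$, we have $|\varphi_{t,k}-\varphi_t|\le k^{-1}\sum_{\nu\ge-1}\nu^2t^\nu$. This proves (3.1).

For (3.2) we may take $\mu=0$. Then

$$x^*D_tH_dD_t^{-1}x=\sum_j\Big(\sum_{i=j-k+1}^{j+1}t^{j-i}U_ix_i\Big)^*AU_jx_j .$$

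The inner sum has orthogonal terms, and the Cauchy–Schwarz inequality gives the claim. ∎

The same scaling produces geometric decay of the residual.

**Theorem 3.2.** *Let $0<s,t<1$ and suppose that $\alpha(D_sH_dD_s^{-1})+\alpha(D_tG_dD_t^{-1})\le-\delta<0$. Then (2.2) has a unique solution, and*

$$\|R_d\|_F\le\frac{\|C_1C_2^\top\|_F}{\delta}\left(\frac{\|A\|\,s^{d-1}}{\sqrt{1-t^2}}+\frac{\|B\|\,t^{d-1}}{\sqrt{1-s^2}}\right). \tag{3.3}$$

*If admissible sets $\Omega_A,\Omega_B$ satisfy (1.3), there are $s,t,\delta,k_0$, depending only on these sets, such that this applies for all $k\ge k_0$, all $d$ and $r$, and all data with $W(A)\subset\Omega_A$ and $W(B)\subset\Omega_B$.*

*Proof.* The matrix $\widetilde Y=D_sYD_t$ solves the Sylvester equation with the scaled coefficients and the same right-hand side. Taking the Frobenius inner product with $\widetilde Y$ shows that the solution is unique and that $\|\widetilde Y\|_F\le\|C_1C_2^\top\|_F/\delta$.

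Now $E_d^\top Y\mathbf V_d^\top=s^{d-1}E_d^\top\widetilde Y(\mathbf V_dD_t^{-1})^\top$. We have $\|\mathbf V_dD_t^{-1}\|\le(1-t^2)^{-1/2}$ and $\|h_{d+1,d}\|\le\|A\|$. This bounds the first term of (2.3), and the second is treated in the same way.

For the last claim, choose $s,t$ with $\alpha_s(\Omega_A)+\alpha_t(\Omega_B)<0$ and apply (3.1). ∎

No assumption on the conditioning of $\mathbf U_d$ or $\mathbf V_d$ is needed.

## 4. Sharpness of the criterion

In this section $r=1$, and all matrices and vectors are real.

**Theorem 4.1.** *Let $\Omega$ be admissible with nonempty interior, and let $z<\al_{\rm tr}(\Omega)$. There is $k_0$ with the following property. For every $k\ge k_0$ and every sufficiently large $d_0$, there are a matrix $A$ with $W(A)\subset\Omega$, a starting vector and a real $\lambda>z$ such that:*

1. *the recurrence performs at least $d_0$ steps without breakdown;*
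2. *$\lambda$ is an eigenvalue of $H_d$ at every step $d\ge d_0$ that the recurrence reaches.*

*If $\Omega$ is the disc $|\zeta-\mu|\le\rho$, one can also have $\|A-\mu I\|\le\rho$.*

Together with (3.1), this shows that the supremum of the real parts of all eigenvalues of $H_d$, over all $d$ and all data with $W(A)\subset\Omega$, tends to $\alpha_{\rm tr}(\Omega)$ as $k\to\infty$.

**Corollary 4.2.** *Let $\Omega_A,\Omega_B$ be admissible sets with nonempty interior in the open left half-plane, and let $\alpha_{\rm tr}(\Omega_A)+\alpha_{\rm tr}(\Omega_B)>0$. For every sufficiently large $k$ there are data with $W(A)\subset\Omega_A$ and $W(B)\subset\Omega_B$ for which the method reaches a step $d_0$, and (2.2) has no solution at that or any later step. If $\Omega_A=\Omega_B$, one can take $B=A^\top$ and $C_2=C_1$.*

*Proof.* Theorem 4.1 gives $A$ and $B^\top$, with a common $d_0$, whose persistent eigenvalues have positive sum. Contract both matrices by the same factor towards real points of their enclosures. These points are negative, so for some factor the sum is zero, and Lemma 2.1 applies. ∎

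The proof of Theorem 4.1 makes the Hessenberg part of a suitable matrix $M$ appear, approximately, as a diagonal block of $H_d$. The entries of $M$ below the subdiagonal are removed by orthogonalization against old vectors that are about to leave the window. The matrix $M$ comes from the following lemma, proved in Appendix A.

**Lemma 4.3.** *Let $\Omega$ be admissible with nonempty interior, and let $\alpha(\Omega)<z<\alpha_{\rm tr}(\Omega)$. There are a matrix $T$ with real eigenvalues and $W(T)\subset\Omega$, and a compression $M$ of $T$ with nonzero subdiagonal entries, such that $\operatorname{Hess}(M)$ has a simple real eigenvalue greater than $z$. This eigenvalue is not shared by any proper leading or trailing principal submatrix of $\operatorname{Hess}(M)$. For the disc $|\zeta-\mu|\le\rho$, one can also have $\|T-\mu I\|\le\rho$.*

### 4.1. Rotating a frame

Call $A'$ an *$\eta$-extension* of $A$ if $\|A'-A\oplus\Delta\|\le\eta$ for a real diagonal matrix $\Delta$, possibly empty, with entries in $W(A)$. Vectors are padded with zeros when the space grows. An $\eta$-extension enlarges $W(A)$ and $\|A-\mu I\|$ by at most $\eta$, and the parameters of successive extensions add.

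A *frame* is an ordered orthonormal list spanning an $A$-invariant subspace. It is *accessible* if it arises from the empty list by finitely many moves of two kinds.

- **Insertion:** insert a vector at any position, so that the result is a frame.
- **Exchange:** replace two neighbours by an orthonormal pair $(p,q)$ with the same span and $q^\top Ap=0$.

For a symmetric matrix these moves produce only eigenvectors. After an arbitrarily small extension they can approximate any orthonormal basis.

**Lemma 4.4.** *Let $T\in\mathbb R^{n\times n}$ have real eigenvalues, let $Q$ be orthogonal, and let $\eta>0$. Some $\eta$-extension of $T$ has an accessible frame, spanning its whole space, whose last $n$ vectors are within $\eta$ of the columns of $Q$.*

*Proof.* Schur vectors of $T$ form an accessible frame, by successive insertions. After a change of sign, they are taken to the columns of $Q$ by finitely many rotations of neighbouring vectors. It therefore suffices to approximate one such rotation with an arbitrarily small extension.

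Let $A_0$ be the current matrix, and let $F$ hold the last $n$ vectors of the current frame. Let $u,v$ be neighbouring columns of $F$, to be rotated through an angle $\vartheta$.

*One small step.* Fix $s,c>0$ with $s^2+c^2=1$. Adjoin two new orthonormal directions $x,y$. Keep the action of the matrix on the old space and set

$$Ax=Fa+\lambda_1x+\gamma y,\qquad Ay=Fb+\lambda_2y,$$

with $a,b\in\mathbb R^n$ and $\lambda_1,\lambda_2,\gamma\in\mathbb R$ to be chosen. Put

$$g=su+cx,\quad p=cu-sx,\qquad g'=sv+cy,\quad p'=cv-sy .$$

Let $\mathcal R$ be the rotation through a small angle $\phi$ in the oriented plane $(g,g')$. It fixes $p$, $p'$ and all old frame vectors other than $u,v$. Impose the $2n+3$ linear conditions

$$g^\top Ap=0,\quad p'^\top Ag'=0,\quad(\mathcal Rg')^\top A\mathcal Rg=0,\quad(\mathcal RF)^\top A\mathcal R\,[x,y]=0. \tag{4.1}$$

For $\phi=0$ their unique solution is

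$$a=b=0,\qquad\lambda_1=u^\top Au,\qquad\lambda_2=v^\top Av,\qquad\gamma=-(s/c)^2\,v^\top Au . \tag{4.2}$$

The coefficient matrix of (4.1) is smooth in $\phi$ and independent of the old matrix. The right-hand side is smooth in $\phi$ and linear in $F^\top AF$. For small $\phi$ there is consequently a solution within $O(|\phi|)\|F^\top AF\|$ of (4.2). Here and below, implied constants depend only on $s,n,\vartheta$.

Insert $y$ and then $x$ between $u$ and $v$. By (4.1), each of the following is an exchange:

$$\begin{aligned}(u,x,y,v)&\to(p,g,y,v)\to(p,g,g',p')\to(p,\mathcal Rg,\mathcal Rg',p')\\&\to(\mathcal Rx,\mathcal Ru,\mathcal Rg',p')\to(\mathcal Rx,\mathcal Ru,\mathcal Ry,\mathcal Rv).\end{aligned}$$

The last condition in (4.1) also allows us to swap $\mathcal Rx$, and then $\mathcal Ry$, to the left of all columns of $\mathcal RF$. The last $n$ vectors of the frame are now $\mathcal RF$.

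*Many small steps.* Repeat this $L$ times with $\phi=\vartheta/(s^2L)$, using new directions each time. Call the result $A_L$. Earlier moves remain valid, because the action on earlier spaces is never changed.

In each step, $[u,v]^\top\mathcal R[u,v]$ is the real $2\times2$ representation of the complex number $c^2+s^2e^{i\phi}$. After $\ell\le L$ steps, the projection of the current pair onto the original plane is therefore represented by

$$(c^2+s^2e^{i\phi})^\ell=e^{i\vartheta\ell/L}+O(1/L).$$

Since the vectors have unit length, they are within $O(L^{-1/2})$ of the original pair rotated through $\vartheta\ell/L$. In particular, all the values $\lambda_1,\lambda_2$ are within $O(L^{-1/2})\|A_L\|$ of $W(A_0)$.

The entries $\gamma$ from (4.2) occupy distinct rows and columns, so together they have norm at most $(s/c)^2\|A_L\|$. The corrections to (4.2) occupy $2L$ columns, each of norm $O(1/L)\|A_L\|$. Thus, for a real diagonal $\Delta$ with entries in $W(A_0)$,

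$$\|A_L-A_0\oplus\Delta\|\le\big((s/c)^2+O(L^{-1/2})\big)\|A_L\| .$$

Once the bracket is at most $1/2$, this implies $\|A_L\|\le2\|A_0\|$. Choose $s$ small and then $L$ large. ∎

### 4.2. From frames to Arnoldi sequences

A *$k$-sequence* for $A$ is a finite sequence $u_1,\dots,u_{d+1}$ in which any $k+1$ consecutive vectors are orthonormal and

$$Au_j\in\operatorname{span}\{u_{j-k+1},\dots,u_{j+1}\},\qquad j\le d. \tag{4.3}$$

Its coefficients are defined by (2.1). Call $j$ a *cut* if $h_{j+1,j}=0$. The cuts divide the sequence into *segments*, which give the diagonal blocks of the block upper triangular matrix $H_d$. A $k$-sequence without cuts is, up to signs, the output of the truncated recurrence.

Let $\Omega$ and $z$ be as in Theorem 4.1. By Proposition 2.2 we may assume $z>\alpha(\Omega)$. Apply Lemma 4.3 to a slight contraction of $\Omega$ towards a real interior point, taken to be the centre in the case of a disc. This gives $T$ and $M=E^\top TE$, of order $m$, say.

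Apply Lemma 4.4 with $E$ as the last $m$ columns of $Q$. We obtain a matrix $A$ and an accessible frame ending with vectors $f_1,\dots,f_m$. We take $\eta$ so small that two conditions hold:

- the matrix $\widetilde M=(f_i^\top Af_j)$ retains the subdiagonal and eigenvalue properties in Lemma 4.3;
- every $3\eta$-extension of $T$ satisfies the field-of-values and norm requirements of Theorem 4.1.

Let $P$ be the number of moves that produce the frame, and let $k\ge2^{P+1}$. We build a $k$-sequence in *laps* of $k+1$ vectors, whose positions $1,\dots,k+1$ are called *slots*.

In each lap the current frame occupies some slots, in increasing order. Every other slot holds a *filler*. This is a new unit direction, used only once, on which $A$ is extended by a direct summand $\mu\in W(T)\cap\mathbb R$. The first lap contains only fillers, and any number of further fillers may precede it.

For the vector in slot $\sigma$, the span in (4.3) consists of

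$$\text{the slots }\ge\sigma+2\text{ of the previous lap and the slots }\le\sigma+1\text{ of the current lap.} \tag{4.4}$$

*Performing the moves.* We use one lap for each move, and vectors not involved keep their slots. An inserted vector is placed midway between its neighbours. If an exchange replaces the vectors in slots $\sigma<\sigma'$ by $(p,q)$, then $p$ takes slot $\sigma'$, and $q$ is placed midway between $\sigma'$ and the next occupied slot. Here midpoints are rounded, and $0$ and $k+2$ count as occupied. By the choice of $k$, occupied slots always differ by at least two.

Any $k+1$ consecutive vectors are orthonormal. The only case to check is an exchange, where a stretch containing $p$ or $q$ contains neither of the vectors they replace.

For a frame vector preceding the move, (4.4) contains the old frame. For one at or after the move it contains the new frame, except that $q$ is missing at the turn of $p$. Since frames span invariant subspaces and $q^\top Ap=0$, condition (4.3) holds. So far every index is a cut.

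*Forming the block.* For $i=m-1,\dots,1$, use one more lap to move $f_i$ to the slot immediately before that of $f_{i+1}$. This only delays $f_i$, so local orthonormality is preserved. For each frame vector, (4.4) still contains the entire frame. Stop at $f_m$ in the last lap, and call its index $d_0$. By varying the number of initial fillers, $d_0$ can be any sufficiently large integer.

The sequence has the following properties.

**(a)** Each segment is either a single vector or a *chain* $f_i,\dots,f_m$ with $i<m$. The diagonal block of a chain is the corresponding trailing submatrix of $\operatorname{Hess}(\widetilde M)$. The full chain occurs only once, and it ends at $d_0$.

**(b)** At the end of a chain, the last $k$ vectors include the entire final frame.

Blocks of order one lie in $\Omega$. Hence $H_{d_0}$ has a simple real eigenvalue $\lambda_0>z$, whose left eigenvector $\pi$ is supported on the last block. The last entry of $\pi$ is nonzero, for otherwise $\lambda_0$ would be an eigenvalue of a proper leading submatrix of $\operatorname{Hess}(\widetilde M)$. We normalize $\pi_{d_0}=1$.

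Finally, append $k$ fillers $u_{d_0+1},\dots,u_{d_0+k}$. For $w\in\mathbb R^{k-1}$ with $\|w\|\le\eta$, put

$$\Gamma_w=f_m\sum_{j=1}^{k-1}w_j\,u_{d_0+j}^\top .$$

The same vectors form a $k$-sequence for $A+\Gamma_w$, with the same cuts and the same $H_{d_0}$. Moreover,

$$\sum_{i\le d_0}\pi_i\,h_{i,d_0+j}=w_j,\qquad1\le j\le k-1 . \tag{4.5}$$

The parameter $w$ will be used to make the eigenvalue persist.

### 4.3. Removing the cuts

**Lemma 4.5.** *For every $\varepsilon_0>0$ there are an $\eta$-extension $A'$ of $A$ and a starting vector with the following property. For all $\|w\|\le\eta$, the matrix $A'+\Gamma_w$ has a $k$-sequence of length $d_0+k$ without cuts, starting at that vector. Its coefficients are continuous in $w$ and within $\varepsilon_0$ of those in Section 4.2.*

*Proof.* We remove the cuts from last to first. Let $b$ be the last remaining cut and let $u_a,\dots,u_b$ be its segment. We change $u_a$ and the matrix, and recompute the later vectors by the recurrence, keeping the signs of the nonzero subdiagonal entries. The relations before index $a$ are unaffected, since $a=1$ or $a-1$ is a cut.

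Our changes will not depend on $w$. The recurrence is continuous along a stretch without cuts. It therefore suffices to make $h_{b+1,b}$ nonzero while changing $u_a,\dots,u_{b+1}$ arbitrarily little, uniformly in $w$.

*A single vector, $a=b$.* Adjoin a unit direction $y$ and put

$$Ay=h_{bb}\,y+\eta'u_{b+1},\qquad u_b^\varepsilon=\sqrt{1-\varepsilon^2}\,u_b+\varepsilon y,$$

where $\eta'=\eta/(d_0+k)$. This is an $\eta'$-extension, and

$$(A+\Gamma_w)u_b^\varepsilon=\sqrt{1-\varepsilon^2}\sum_{i<b}h_{ib}u_i+h_{bb}u_b^\varepsilon+\varepsilon\eta'u_{b+1}.$$

Any small $\varepsilon\ne0$ removes the cut.

*A chain.* Write $A_w=A+\Gamma_w$. The space $\mathcal S=\operatorname{span}\{u_1,\dots,u_b\}$ is invariant, because $b$ is a cut. It is the orthogonal sum of the span $\mathcal F$ of the final frame and the span $\mathcal Z$ of the fillers used so far.

Each previous removal perturbed the first vector of its segment in a direction orthogonal to all vectors up to the end of that segment. Two facts follow. First, the current $u_{b+1}$, which is a perturbed filler, lies in $\mathcal S^\perp$. Second, all previous changes of the matrix have range orthogonal to $\mathcal Z$, as does $\Gamma_w$, so $\mathcal Z^\perp$ is invariant.

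Let $\Pi$ be the orthogonal projector onto $\mathcal S^\perp$, and let $\bar A=\Pi A_w|_{\mathcal S^\perp}$, which does not depend on $w$. Let $\chi$ be the characteristic polynomial of the block of the chain. Adding an arbitrarily small multiple of $\Pi$ to $A$ makes $\chi(\bar A)$ invertible and does not affect the relations up to index $b$. Set

$$y=\chi(\bar A)^{-1}u_{b+1},\qquad u_a^\varepsilon=\frac{u_a+\varepsilon y}{\|u_a+\varepsilon y\|}.$$

Run the recurrence through the chain, and let $v^\varepsilon$ be the next vector before normalization. It is smooth in $(\varepsilon,w)$, and $v^0=0$. Denote its derivative at $\varepsilon=0$ by $\dot v$.

Differentiate the recurrence and apply $\Pi$. Since $\Pi u_j=0$ for $j\le b$ and $\Pi A_w=\bar A\Pi$, the result is the recurrence for the characteristic polynomials of a Hessenberg matrix. Hence

$$\Pi\dot v=\frac{\chi(\bar A)y}{\prod_{j=a}^{b-1}h_{j+1,j}}=\frac{u_{b+1}}{\prod_{j=a}^{b-1}h_{j+1,j}} .$$

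Differentiating the orthogonality of $v^\varepsilon$ to its $k$ predecessors gives $\dot v\perp\mathcal F$, by (b). The perturbed chain and $v^\varepsilon$ stay in $\mathcal Z^\perp$, so also $\dot v\perp\mathcal Z$.

Thus $\dot v=\Pi\dot v$ is a nonzero multiple of $u_{b+1}$. With the appropriate sign of $\varepsilon$, we obtain $v^\varepsilon/\|v^\varepsilon\|\to u_{b+1}$, uniformly in $w$. This removes the cut.

There are fewer than $d_0+k$ cuts, so the total change is an $\eta$-extension. ∎

*Proof of Theorem 4.1.* Take $\varepsilon_0$ small in Lemma 4.5. The new matrix $H_{d_0}(w)$ has a simple real eigenvalue $\lambda(w)>z$ near $\lambda_0$, with a continuous left eigenvector $\pi(w)$ near $\pi$. By (4.5), the continuous map

$$\Phi(w)=\Big(\sum_{i\le d_0}\pi_i(w)\,h_{i,d_0+j}(w)\Big)_{j=1}^{k-1}$$

satisfies $\|w-\Phi(w)\|\le\eta$ on the ball $\|w\|\le\eta$. Brouwer's theorem, applied to $w\mapsto w-\Phi(w)$, gives a zero of $\Phi$.

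Fix this $w$ and continue the recurrence with $A'+\Gamma_w$, which is a $3\eta$-extension of $T$. We have $\sum_{i\le d_0}\pi_i(w)h_{ij}=0$ for every $j>d_0$. For $j<d_0+k$ this is the equation $\Phi(w)=0$, and for larger $j$ it follows from the band structure. Therefore $\pi(w)$, padded with zeros, is a left eigenvector of $H_d$ for every $d\ge d_0$. ∎

## 5. Examples

We specialize to the Lyapunov equation, $B=A^\top$ and $C_2=C_1$.

**Example 5.1 (nearly symmetric matrices).** Let $\Omega$ be the rectangle $[-\kappa,-1]+i[-\varepsilon,\varepsilon]$. By Proposition 2.2, $\alpha_{\rm tr}([-\kappa,-1])$ changes sign at

$$\kappa_*=\frac{5\pi+3\sqrt3}{3\sqrt3-\pi}\approx10.17 .$$

If $1<\kappa<\kappa_*$ and $\varepsilon$ is small, the method converges geometrically for all large $k$.

If $\kappa>\kappa_*$, then for every $\varepsilon>0$ and every sufficiently large $k$ it fails for some $A$ with $W(A)\subset\Omega$. Such a matrix satisfies $\|A-A^\top\|\le2\varepsilon$. For $\varepsilon=0$ and $k\ge2$, by contrast, the truncated and full methods coincide.

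**Example 5.2 (a longer window can be worse).** Consider the class $\|A+I\|\le\rho<1$.

- If $\rho<1/2$, every window converges geometrically. This follows from (3.2) with $t^2=1/2$.
- If $\rho<1/\rho_*\approx0.633$, every sufficiently long window converges geometrically.
- If $\rho>1/\rho_*$, every sufficiently long window fails on some member of the class.
- If $\rho<1/\sqrt2\approx0.707$, the window $k=1$ converges geometrically. This follows from (3.2) with $t$ close to one.

On the class $\|A+I\|\le0.7$, therefore, the shortest window always works and no sufficiently long window does. This is a worst-case counterpart of the nonmonotonic behaviour observed in [7].

**Example 5.3 (failure at a moderate residual).** If the condition number may grow with $k$, there is a simple explicit example. Let $k\ge2$ and $N=k+1$. Let $L$ be the $N\times N$ tridiagonal matrix with off-diagonal entries $1$ and diagonal $(-1,-2,\dots,-2,-1)$. Put

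$$A=L-\varepsilon e_1e_N^\top,\qquad C_1=e_1,\qquad0<\varepsilon<4/k .$$

This matrix is negative definite, because $-x^\top Ax=\sum_j(x_{j+1}-x_j)^2+\varepsilon x_1x_N$ and the sum is at least $(x_N-x_1)^2/k$.

The recurrence produces $e_1,\dots,e_N,-e_1,\dots,-e_N,e_1,\dots$. For $d\ge N$, the matrix $H_d$ is block lower triangular with singular leading block $L$. By Lemma 2.1, no iterate exists after step $k$.

For $d\le k$, the vector $\mathbf 1$ of ones satisfies $H_d\mathbf 1=-e_d$. Then (2.2) gives $e_d^\top Y\mathbf 1=-1/2$, and so $\|R_d\|_F=\sqrt2\,\|e_d^\top Y\|\ge(2d)^{-1/2}$. The residual never falls below $(2k)^{-1/2}$.

## 6. Conclusions

For long truncation windows, the truncation abscissa takes the place that the rightmost point of the field of values has for the full Arnoldi method. A negative sum of the two abscissas gives solvability and geometric convergence for every block size. A positive sum allows permanent failure already for a right-hand side of rank one.

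The negative result has limits. The matrices in Theorem 4.1 are large and specially constructed, and we have not estimated $k_0$. Since the first $k$ steps agree with the full method, the residual in Corollary 4.2 may be very small before the failure occurs. That result therefore concerns convergence as $d$ grows, rather than the attainment of a fixed tolerance. The case of equality in (1.3) and the exact thresholds for fixed small $k$ remain open.

## Appendix A. Proof of Lemma 4.3

Translate so that $0$ is an interior point of $\Omega$, namely the centre in the case of a disc. Let $\{|\zeta|\le r_0\}\subset\Omega\subset\{|\zeta|\le R\}$. Then $z>0$, and we fix $\xi<1$ with $z<\xi\,\alpha_{\rm tr}(\Omega)$.

**Step 1: available compressions.** Let $\mathcal C$ be the set of $m\times m$ compressions of real matrices $T$ with real eigenvalues and $W(T)\subset\Omega$. For a disc, require also $\|T\|\le\rho$.

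Direct sums show that $\mathcal C$ is convex. It contains every real $\Delta$ with $\|\Delta\|\le r_0/2$, since $\Delta$ is a compression of $\left[\begin{smallmatrix}0&2\Delta\\0&0\end{smallmatrix}\right]$.

The closure of $\mathcal C$ contains the compressions of every real normal matrix $N$ with spectrum in $\Omega$. To see this, we may assume that the spectrum lies in the interior. Let $\psi(\zeta)=\sum_\nu\psi_\nu\zeta^\nu$ be the Riemann map of the unit disc onto the interior of $\Omega$, with $\psi(0)=0$ and $\psi'(0)>0$. Its coefficients are real, and $Z=\psi^{-1}(N)$ is real and normal.

Let $J_p$ be the nilpotent Jordan block of order $p$. The matrix $T=\psi(Z\otimes J_p)$ is real and nilpotent. It is unitarily similar to a direct sum of Toeplitz matrices whose symbols take values in $\Omega$. Hence $W(T)\subset\Omega$, and $\|T\|\le\rho$ for a disc. Its compression by $I\otimes p^{-1/2}\mathbf 1$ is $\sum_{\nu<p}(1-\nu/p)\psi_\nu Z^\nu$, which tends to $N$.

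**Step 2: symbols.** Choose $0<t_0<t_1<1$ such that

$$\frac{Rt_0}{1-t_0}+\Big(1+\frac R{t_1}\Big)\sqrt{1-t_1^2}<\frac{(1-\xi)r_0}{2}. \tag{A.1}$$

For each $t$ there is a measurable $f$ with values in $\Omega$ and $f(-\theta)=\overline{f(\theta)}$ for which the mean of $\varphi_tf$ equals $\alpha_t(\Omega)>z/\xi$. A Fejér mean of $f$ is a trigonometric polynomial with real coefficients and values in $\Omega$. For high enough degree it retains the strict inequality, also for nearby $t$.

A finite partition of unity on $[t_0,t_1]$, followed by rescaling, now gives a continuous family

$$f_t(\theta)=\sum_{|\nu|\le q}f_{t,\nu}e^{-i\nu\theta}\in\xi\Omega,\qquad f_{t,\nu}\in\mathbb R,\qquad\sum_{\nu\ge-1}f_{t,\nu}t^\nu=z . \tag{A.2}$$

Note that $|f_{t,\nu}|\le R$.

**Step 3: a slowly varying Toeplitz matrix.** Let $m\to\infty$. Let $\tau_1,\dots,\tau_m$ be equally spaced from $t_0$ to $t_1$, and put $\tau_p=t_0$ for $p<1$. Define

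$$\pi_1=1,\qquad\pi_{j+1}=\pi_j/\tau_j .$$

Let $L=\lfloor\sqrt m\rfloor$, and let $P_p$ be the coordinate projector onto $[p,p+L)\cap[1,m]$. With $T_p=(f_{\tau_p,j-i})_{i,j\le m}$, set

$$M^0=\frac1L\sum_{p=2-L}^{m}P_pT_pP_p .$$

Each $T_p$ is a compression of a real circulant with spectrum in $\xi\Omega$, and $\sum_pP_p=LI$. By Step 1, $M^0\in\xi\overline{\mathcal C}$. Also, $M^0$ has bandwidth $q$, and $M^0_{ij}=f_{\tau_j,j-i}+o(1)$ uniformly.

For $|\nu|\le q$ we have $\pi_{j-\nu}/\pi_j=\tau_j^\nu+o(1)$. By (A.2),

$$\frac1{\pi_j}\sum_{i\le j+1}\pi_iM^0_{ij}=z+o(1),\qquad q<j<m .$$

For $j\le q$, the missing terms cause an additional error of at most $Rt_0/(1-t_0)$. For $j=m$, the missing subdiagonal term causes an error of at most $R/t_1$.

We make three corrections to $M^0$.

1. Make all subdiagonal entries nonzero by a change of norm $o(1)$.
2. Adjust the first $m-1$ diagonal entries so that the displayed quantity is exactly $z$ for every $j<m$.
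3. Add a multiple of $\pi$ to the last column so that the quantity is $z\mp1$ for $j=m$.

Since $\pi_m/\|\pi\|\to\sqrt{1-t_1^2}$, inequality (A.1) shows that the total change has norm less than $(1-\xi)r_0/2$ for large $m$. By convexity, the resulting matrix $M$ is an interior point of $\mathcal C$.

By construction, $\pi^\top(zI-\operatorname{Hess}(M))=\pm\pi_me_m^\top$. Cramer's rule gives

$$\det(zI-\operatorname{Hess}(M))=\pm\pi_m\prod_{j<m}M_{j+1,j},$$

and we choose the sign that makes this negative.

**Step 4: genericity.** Having a multiple eigenvalue, or sharing one with a proper leading or trailing principal submatrix, is a polynomial condition on a Hessenberg matrix. None of these conditions holds for the cyclic shift, so none holds identically. A small perturbation of $M$ within $\mathcal C$ avoids all of them, while keeping the subdiagonal nonzero and the determinant negative. The negative determinant gives a real eigenvalue greater than $z$. ∎
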